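\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\I}{\mathcal I}

\title{\LARGE \bf
Lie bracket approximations without non-resonance conditions:\\ optimal dither bandwidth for Extremum Seeking Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Higher-order Lie bracket approximations are usually built from sinusoids with non-resonant frequencies. This paper shows that non-resonance is both costly and unnecessary. For $s$ brackets of length $r\ge3$, it forces a bandwidth that is superlinear in $s$ and at least of order $s^{\lfloor r/2\rfloor}$. We prove that the first $O(s)$ harmonics suffice, for every fixed $r$, to excite any Lie formula of size $s$ with exact cancellation of the unwanted brackets. For sums of brackets the dithers also have amplitude $O(s)$, and both orders are optimal. For second-order brackets, we determine the minimal bandwidth of every target up to absolute constant factors. As an application, the classical RMSProp dynamics in $n$ variables is realized by an explicit extremum seeking system with $11n$ harmonics.
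\end{abstract}

\section{INTRODUCTION}

Lie bracket approximation uses fast oscillating inputs, called dithers, to move a system along brackets of its vector fields~\cite{KJ88,SL91,Liu97}. The dithers do not depend on the vector fields, which makes the method suitable for extremum seeking control (ESC)~\cite{Durr13}. First-order brackets produce gradients. Longer brackets give access to Newton-like dynamics~\cite{Labar19}, to faster convergence on flat cost functions~\cite{PE26,GEi26}, and to optimization over directed graphs~\cite{MGE20}.

Recently, Grushkovskaya and Ebenbauer~\cite{GE26} observed that the squared gradient components in RMSProp are second-order brackets. Their ESC scheme excites $n$ such brackets at once, and they identify the choice of non-resonant frequencies as a main obstacle in the multi-variable case. To avoid it, they propose two modifications of RMSProp itself.

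The same obstacle is present in the general theory. The construction of Sussmann and Liu~\cite{SL91,Liu97} separates brackets by independent sets of frequencies. The steering method of Chitour, Jean and Long~\cite{CJL13} treats classes of brackets one after another, with rapidly growing integer frequencies. Low frequencies are known to suffice for chained systems~\cite{MS93} and for motion along individual brackets~\cite{GK14}. Switching between brackets~\cite{LS93} avoids resonances, but the inputs are then not band-limited. Simply truncating their Fourier series does not work, because any residual shorter bracket is amplified without bound as the frequency increases.

This paper determines how many harmonics are needed. A count of equations is discouraging. For $s$ brackets of length $r$ in distinct inputs, on the order of $s^r$ iterated integrals must be prescribed, while $N$ harmonics provide only $2rsN$ coefficients. Nevertheless, $N=O(s)$ is enough. To our knowledge, no linear bound was previously available for any $r\ge3$.

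The contributions are as follows. First, we prove that non-resonant designs cannot have linear bandwidth. Second, as the main result, we construct dithers whose bandwidth is linear in the size of an arbitrary formula built from sums and brackets. Third, we prove lower bounds on the bandwidth and amplitude of all dithers. Finally, we give explicit dithers for the unmodified RMSProp scheme of~\cite{GE26}.

Three known ideas enter the construction: the frequency ratio $1:(r-1)$ of Murray and Sastry~\cite{MS93}, linearization about an odd input as in the return method~\cite{Cor92,Son95}, and the interpolation principle behind fast polynomial multiplication~\cite{BCS97}.

Section~\ref{sec_exc} formulates the problem and estimates the cost of non-resonance. Section~\ref{sec_main} states the main results, Section~\ref{sec_ex} contains examples, and Section~\ref{sec_con} concludes. The longer proofs are in the Appendices.

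\emph{Notations:} $|\cdot|$ -- the Euclidean norm; $\ii$ -- the imaginary unit;\\
$[f,g]=\frac{\partial g}{\partial q}f-\frac{\partial f}{\partial q}g$; a bracket of length $k$ has $k$ entries and order $k-1$;\\
$\langle g\rangle$ -- the mean of a $2\pi$-periodic function $g$;\\
$\I g$ -- the zero-mean primitive of $g-\langle g\rangle$;\\
$C_r$ -- positive constants that depend only on $r$.

\section{Excitation of Lie brackets}\label{sec_exc}

Consider the system
\begin{equation}\label{sys}
\dot{\bar q}=f_0(\bar q)+\sum_{i=1}^m\omega^{1-1/r_i}f_i(\bar q)\,u_i(\omega t),
\end{equation}
where $r_i\in\{2,\dots,r\}$, the vector fields are of class $C^r$ on a domain, and the inputs are $2\pi$-periodic. A vector field may be listed several times with different $r_i$.

Let $X_1,\dots,X_m$ be noncommuting letters, let $V$ be their real span, and put $V_k=\operatorname{span}\{X_i:r_i=k\}$. The \emph{degree} of a word is its length, and its \emph{weight} is the sum of $1/r_i$ over its letters. For formal series we write $[Y,Z]=YZ-ZY$ and $\Ad_YZ=YZY^{-1}$. The symbol $o_k$ stands for terms of degree greater than $k$. For a polynomial $P$, we obtain $P(f)$ by replacing each $X_i$ with differentiation along $f_i$ and applying the result to the identity map. Thus, commutators of letters become Lie brackets of vector fields.

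We regard the input as $u=\sum_iu_iX_i$ and collect its iterated integrals in the series $S^u$ defined by
$$
\partial_tS^u(t_0,t)=S^u(t_0,t)u(t),\qquad S^u(t_0,t_0)=1 .
$$

\begin{definition}
Let $P$ be a combination of words of weight one. The input $u$ \emph{excites} $P$ if
\begin{equation}\label{excite}
S^u(0,2\pi)=1+2\pi P+(\text{terms of weight}>1).
\end{equation}
A \emph{dither of bandwidth $N$} is a $V$-valued trigonometric polynomial of degree at most $N$ with zero mean.
\end{definition}

The following consequence of~\eqref{excite} is classical~\cite{KJ88,Liu97}.

\begin{lemma}\label{lem_av}
\textit{Let a dither $u$ excite $P$. Assume that the solutions of $\dot q=f_0(q)+P(f)(q)$ starting in a compact set $\mathcal K$ exist on $[0,T]$. Then the solutions of~\eqref{sys} with $\bar q(t_0)=q(t_0)\in\mathcal K$ satisfy $\bar q-q\to0$ on $[t_0,t_0+T]$ as $\omega\to\infty$, uniformly in $t$, $t_0$ and $q(t_0)$.}
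\end{lemma}

\begin{proof}
The series $S^u(t_0,t_0+2\pi)$ is conjugate to $S^u(0,2\pi)$, so~\eqref{excite} holds for every initial phase. Give the drift weight one, and use the Chen--Fliess expansion up to length $r$ over one period. A word of weight $\varrho$ contributes $O(\omega^{-\varrho})$, and all words in the remainder have weight greater than one. Hence $\bar q$ changes by
$$
2\pi\omega^{-1}\big(f_0+P(f)\big)(\bar q)+O(\omega^{-1-\delta}),\qquad\delta>0,
$$
and moves by $O(\omega^{-1/r})$ within the period. These estimates are uniform on compact sets. The assertion follows from the convergence of the Euler scheme.
\end{proof}

The standard way to excite $s$ brackets of length $r$ assigns to them disjoint frequency sets $\Omega_1,\dots,\Omega_s\subset\{1,\dots,N\}$. Each set admits a relation $\pm\nu_1\pm\dots\pm\nu_r=0$, which generates its bracket. We call the design \emph{non-resonant} if, in every relation $\pm\nu_1\pm\dots\pm\nu_k=0$ with $k\le r$ and $\nu_l\in\bigcup_j\Omega_j$, the terms from each $\Omega_j$ add up to zero separately. This is the integer form of the independence condition of~\cite{Liu97}. For $r=3$ it follows from~\cite[Assumption~1]{GE26}.

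\begin{theorem}\label{thm_nonres}
\textit{Every non-resonant design satisfies $N\ge\frac1h\binom sh$, where $h=\lfloor r/2\rfloor$. For $r=3$, the smallest possible $N$ satisfies $N/s\to\infty$ as $s\to\infty$.}
\end{theorem}

\begin{proof}
Choose one frequency from each $\Omega_j$. The sums of $h$ distinct chosen frequencies are pairwise different and do not exceed $hN$. This proves the first claim.

For $r=3$, choose $a_j,b_j,c_j\in\Omega_j$ with $a_j+b_j=c_j$. Then $a_i+b_j=c_k$ holds only for $i=j=k$. On three copies of $\{1,\dots,2N\}$, draw the triangles $(y,y+a_j,y+c_j)$ for $1\le y\le N$ and $1\le j\le s$. The resulting graph has $6N$ vertices and $3Ns$ edges, and every edge lies in exactly one triangle. By the Ruzsa--Szemer\'edi theorem~\cite{RS78}, graphs with this property have $o(N^2)$ edges. Thus $s=o(N)$.
\end{proof}

\section{Dithers of linear bandwidth}\label{sec_main}

\subsection{Construction of the dithers}

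\paragraph{Main idea}
We let all brackets share the same frequencies and assign to each of them one instant of the period. The dither is a sum $p+w$ of an odd probing signal and an even demodulating signal. For brackets of length $k$, their spectra are placed near $K$ and $(k-1)K$, respectively. Then the excited polynomial is exactly linear in $w$. Since $p$ is band-limited, averaging against $w$ can reproduce derivatives at the chosen instants without error. Only a few Taylor coefficients of the probing signal at each instant therefore matter, and Hermite interpolation prescribes them with $O(s)$ harmonics.

\paragraph{General case}
A \emph{Lie formula} of degree one is a vector, and it has size one. A Lie formula of degree $k\ge2$ is an expression $\sum_j[F_j,G_j]$, where $F_j,G_j$ are Lie formulas whose degrees add up to $k$. Its size is the sum of the sizes of all $F_j$ and $G_j$. Scalar coefficients are absorbed in the vectors. A sum of $s$ brackets of length $k$ has size $ks$. A nested formula may expand into many more brackets than its size.

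\begin{theorem}\label{thm_main}
\textit{Let $P=P_2+\dots+P_r$. The following statements hold for any number $m$ of inputs.
\begin{enumerate}
\item If each $P_k$ is zero or is given by a Lie formula of degree $k$ and size at most $s$ in vectors of $V_k$, then $P$ is excited by a dither of bandwidth $N\le C_rs$.
\item Let $\|\cdot\|$ be any norm on $V$. If each $P_k$ is a sum of at most $s$ brackets of length $k$ in vectors of $V_k$ of norm at most one, then the dither can be chosen so that, for all $t$,
$$
N\le C_rs,\quad\|u(t)\|\le C_rs,\quad\|\I u(t)\|\le C_r .
$$
\end{enumerate}}
\end{theorem}

The proof is in Appendix~A. It is constructive and uses only linear interpolation. The last inequality bounds the integrated dither, which determines the leading oscillation of $\bar q$, independently of the number of brackets.

\subsection{Optimality}

The next result applies to all dithers, resonant or not.

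\begin{theorem}\label{thm_low}
\textit{Let $V=V_r$, and let a dither $u$ of bandwidth $N$ and amplitude $U=\max_t|u(t)|$ excite a Lie polynomial $P\ne0$.
\begin{enumerate}
\item If $P=\sum_{j=1}^s[\dots[X_{j1},X_{j2}],\dots,X_{jr}]$ with $rs$ distinct letters, then $N\ge rs/2$ and $U\ge s/(2\pi r)$. The second bound holds for all bounded measurable inputs that excite $P$.
\item If $r=3$, then $P$ is a sum of at most $3N+1$ brackets of vectors of $V$.
\item For every $r$ and $\ell\in\mathbb N$, there is a Lie formula of size at most $C_rN(\ell\log 2N)^r$ whose coefficients differ from those of $P$ by at most $C_rU^r2^{-\ell}$ in the Euclidean norm.
\end{enumerate}}
\end{theorem}

The proof is in Appendix~B. By statement~1), the bandwidth and amplitude in Theorem~\ref{thm_main} are simultaneously of optimal order. Even switched inputs cannot have amplitude of smaller order.

Statement~2) and Theorem~\ref{thm_main} characterize every second-order target: its minimal bandwidth is, up to absolute constant factors, the least number of brackets that add up to it. Statement~3) gives an approximate converse for all orders. If the amplitude and the inverse error are polynomial in $N$, then $N$ harmonics achieve no more than a formula of size $N$ times a power of $\log N$.

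\subsection{Extremum seeking system corresponding to RMSProp}

Consider the RMSProp dynamics
\begin{equation}\label{rms}
\dot x_i=-\frac{\alpha_i\nabla_iJ(x)}{\sqrt{v_i+\epsilon}},\qquad
\dot v_i=-\beta_i\big(v_i-\nabla_iJ(x)^2\big),
\end{equation}
where $\epsilon,\alpha_i,\beta_i>0$, $v_i>-\epsilon$ and $i=1,\dots,n$. We keep the vector fields proposed in~\cite{GE26} and change only the dithers:
{\small
\begin{equation}\label{es}
\begin{aligned}
\dot{\bar x}_i={}&\omega^{1/2}\sum_{j=1}^2\phi_j\Big(\frac{J(\bar x)}{\sqrt{\bar v_i+\epsilon}}\Big)u_{ij}(\omega t)\\
&+\omega^{2/3}\sum_{j=1}^2\psi_j(J(\bar x))\,p_{ij}(\omega t),\\
\dot{\bar v}_i={}&-\beta_i\bar v_i+\omega^{2/3}J(\bar x)\,w_i(\omega t).
\end{aligned}
\end{equation}}
Here $J,\phi_j,\psi_j\in C^3$, $[\phi_1,\phi_2]\equiv-1$ and $[\psi_1,\psi_2]\equiv1$.

Fix $\lambda>0$, and put $t_j=\frac{(2j-1)\pi}{2n}$ and $\kappa_i=10n+i$. Let
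\begin{equation}\label{d1}
u_{i1}=\sqrt{2\alpha_i\kappa_i}\cos\kappa_it,\quad u_{i2}=\sqrt{2\alpha_i\kappa_i}\sin\kappa_it .
\end{equation}
Let $p_{i1},p_{i2}$ be the sine polynomials of degree at most $5n$ such that, for $j=1,\dots,n$,
\begin{equation}\label{d2}
\begin{aligned}
p_{i1}(t_j+\tau)&=\delta_{ij}\lambda\cos\lambda\tau+O(\tau^5),\\
p_{i2}(t_j+\tau)&=\delta_{ij}\lambda\sin\lambda\tau+O(\tau^5).
\end{aligned}
\end{equation}
They exist and are unique by Hermite interpolation, since such a sine polynomial is $\sin t$ times an arbitrary polynomial in $\cos t$ of degree less than $5n$. Finally, let
{\small
\begin{equation}\label{d3}
w_i=-\beta_i\sum_{\nu=1}^{10n}\frac\nu\lambda\Big(1-\frac{\nu^2}{\lambda^2}\Big)\Big(4-\frac{\nu^2}{\lambda^2}\Big)\sin(\nu t_i)\cos\nu t .
\end{equation}}

\begin{theorem}\label{thm_rms}
\textit{With the dithers~\eqref{d1}--\eqref{d3}, which have bandwidth $11n$, the solutions of~\eqref{es} converge to those of~\eqref{rms} in the sense of Lemma~\ref{lem_av}. If $x^*$ is a strict local minimizer and an isolated critical point of $J$, then $q^*=(x^*,0)$ is locally practically uniformly asymptotically stable for~\eqref{es}. No dithers of bandwidth less than $n/2$ in~\eqref{es} give this convergence for $J(x)=|x|^2$.}
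\end{theorem}

The proof, with the precise stability estimate, is in Appendix~C.

\begin{remark}
By Theorem~\ref{thm_nonres}, no frequencies satisfying~\cite[Assumption~1]{GE26} have bandwidth $O(n)$. Moreover, the amplitudes used there satisfy $\sigma_i\ge2\sqrt{\beta_i}\,(\varkappa_{i2}-\varkappa_{i1})$, and these differences are distinct natural numbers. For $\alpha_i=\beta_i=1$, the Euclidean amplitude is therefore at least of order $n^{3/2}$. Statement~2) of Theorem~\ref{thm_main} provides dithers for~\eqref{es} whose bandwidth and amplitude are both $O(n)$, with a larger constant than in Theorem~\ref{thm_rms}.
\end{remark}

\section{Examples}\label{sec_ex}

\subsection{Single-variable cost function}
For $n=\lambda=\beta_1=1$, formulas~\eqref{d2} and~\eqref{d3} give
{\small
$$
\begin{aligned}
p_{11}&=\sin t,\qquad p_{12}=-\tfrac58\sin2t-\tfrac1{16}\sin4t,\\
w_1&=120\,(\cos3t-21\cos5t+126\cos7t-462\cos9t).
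\end{aligned}
$$}
The resonances $1+2=3$, $4-1=3$ and $1+4=5$ are all active. Indeed,
{\small
$$
\begin{aligned}
(\I p_{11})(\I p_{12})&=-\tfrac1{128}(20\cos t+21\cos3t+\cos5t),\\
\I\big((\I p_{11})p_{12}\big)&=-\tfrac5{16}\cos t-\tfrac{11}{96}\cos3t-\tfrac1{160}\cos5t .
\end{aligned}
$$}
The first function multiplies an unwanted Hessian term, and its mean against $w_1$ is zero. The mean of the second against $w_1$ is $\frac12(-\frac{55}4+\frac{63}4)=1$, which is the required coefficient of $J'(x)^2$.

\subsection{Hessian--gradient product}
Let $e_i$ be the unit vectors of $\mathbb R^{2n}$, with coordinates $(x,v)$, and let $J=J(x)$ be of class $C^4$. Then
$$
\Big[\sum_{i=1}^n[e_i,Je_i],\ \sum_{j=1}^n[e_j,Je_{n+j}]\Big]=\begin{pmatrix}0\\ \nabla^2J\,\nabla J\end{pmatrix}.
$$
This formula has size $4n$, so $O(n)$ harmonics suffice. Its expansion contains $n^2$ brackets of length four. By Theorem~\ref{thm_nonres}, a non-resonant design with one frequency set per bracket needs bandwidth at least of order $n^4$.

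\subsection{Tensor rank}
For a real tensor $T\ne0$ and distinct letters $X_i,Y_j,Z_k$, let $N(T)$ be the minimal bandwidth for $\sum T_{ijk}[[X_i,Y_j],Z_k]$. Each bracket obtained from~\eqref{rank3} below has the form $[[y,u],y]=2yuy-uyy-yyu$. Comparing the coefficients of the words $X_iY_jZ_k$ gives $\operatorname{rank}T\le3(3N(T)+1)$. Together with Theorem~\ref{thm_main}, this yields
$$
\tfrac1{12}\operatorname{rank}T\le N(T)\le C\operatorname{rank}T
$$
with an absolute constant $C$.

\section{Conclusions}\label{sec_con}

For any fixed order, the bandwidth required by a Lie bracket approximation is at most proportional to the size of the formula being approximated. The faster growth of frequencies in non-resonant designs is caused by the non-resonance conditions themselves. In particular, the classical RMSProp dynamics can be realized with a number of harmonics proportional to the number of variables, without additional states or a modified update rule.

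Several questions remain open. The constant in statement~1) of Theorem~\ref{thm_main} is $r^{O(r)}$ and has not been optimized. The amplitude bound is proved for sums of brackets, but not for nested formulas. For $r\ge4$, the converse for arbitrary targets is only approximate. Finally, bandwidth is counted in multiples of $\omega$, and we have not estimated how large $\omega$ must be for a given accuracy.

\section*{Appendix A. Proof of Theorem~\ref{thm_main}}

\begin{proof}
\emph{Step 0. Preliminary constructions.}
For a real or complex trigonometric polynomial $u$, define the series $R^u$ and $A^u$, degree by degree, by
$$
R^u=1+\I(R^uu),\qquad A^u=\langle R^uu\rangle .
$$
Then $R^u$ is periodic and $\dot R^u=R^uu-A^u$. Hence $\partial_\tau\big(R^u(\tau)S^u(\tau,2\pi)\big)=-A^uS^u(\tau,2\pi)$, and integration gives
\begin{equation}\label{SA}
S^u(0,2\pi)-1=R^u(0)^{-1}A^u\int_0^{2\pi}S^u(\tau,2\pi)\,d\tau .
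\end{equation}
Thus $S^u(0,2\pi)-1$ and $2\pi A^u$ have the same lowest-order terms, with respect to either degree or weight. It suffices to prescribe $A^u$.

The part of $A^u$ of degree $j$ is the value at $g_1=\dots=g_j=u$ of the multilinear expression
\begin{equation}\label{multi}
\big\langle\I(\cdots\I(\I(g_1)g_2)\cdots g_{j-1})\,g_j\big\rangle .
\end{equation}
We use four elementary facts.

(a) If each $g_l$ has a single frequency, then~\eqref{multi} vanishes unless these signed frequencies add up to zero.

(b) If each $g_l$ is even or odd, and the number of even factors is even, then~\eqref{multi} vanishes. Indeed, $\I$ reverses parity, so the function being averaged is odd.

(c) Suppose that $A^p=0$. Write $R=R^p$, and let $\delta R$ and $\delta A$ be the parts of $R^{p+w}$ and $A^{p+w}$ that are linear in $w$. Then $\frac d{dt}\delta R=\delta R\,p+Rw-\delta A$, and so $\frac d{dt}(\delta R\,R^{-1})=(Rw-\delta A)R^{-1}$. Taking means gives
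\begin{equation}\label{lin}
\delta A\,\langle R^{-1}\rangle=\langle\Ad_Rw\rangle .
\end{equation}

(d) A sum $\sum_\nu a_\nu e^{\ii\nu t}$ over $2B$ consecutive integers, with \emph{real} coefficients, can have any prescribed \emph{complex} derivatives of orders $0,\dots,B-1$ at $t=\pi/2$. To see this, factor out the lowest exponential and put $z=e^{\ii t}$. Hermite interpolation at $z=\pm\ii$ with conjugate data gives a unique polynomial of degree less than $2B$, and uniqueness makes it real.

\emph{Step 1. Local models.}
Let $Q$ be a homogeneous Lie polynomial of degree $k\ge1$. A \emph{model of order $L\ge1$} for $Q$ consists of a smooth function $\gamma:\mathbb R\to V$ and vectors $c_0,\dots,c_L\in V$ such that
\begin{equation}\label{model}
\sum_{l=0}^L\frac{d^l}{dt^l}\Ad_{S^\gamma(0,t)}c_l\,\Big|_{t=0}=Q+o_k .
\end{equation}
The order can be increased by adding zero vectors. A vector $Q\in V$ has the model $\gamma=0$, $c_0=Q$, $c_1=0$ of order one.

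Models can be transferred to other inputs and instants. Let $\dot R=Rg$, where $g$ is real or complex and the degree-zero term of $R$ is $1$. If $g(t_0+\tau)=\gamma(\tau)+O(\tau^L)$, then
\begin{equation}\label{transfer}
\sum_{l=0}^L\frac{d^l}{dt^l}\Ad_{R(t)}c_l\,\Big|_{t=t_0}=Q+o_k .
\end{equation}
Indeed, $R(t_0+\tau)=R(t_0)S^\gamma(0,\tau)+O(\tau^{L+1})$ coefficientwise, and $\Ad_{R(t_0)}(Q+o_k)=Q+o_k$.

We also need to move several instants to one. Since $\frac d{dt}\Ad_{S^\gamma}c=\Ad_{S^\gamma}[\gamma,c]$, the coefficients of $\Ad_{S^\gamma(0,t)}X_i$ up to degree $k$ are linear combinations of iterated integrals of $\gamma$ of length less than $k$. Suppose that these integrals all solve one real homogeneous linear differential equation of order $L'$ with constant coefficients. Every linear functional on its solutions is a combination of derivatives of order less than $L'$ at zero. Applying this separately for each letter $X_i$, we obtain:

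(e) If a finite sum of terms $\frac{d^l}{dt^l}\Ad_{S^\gamma(0,t)}c$, taken at arbitrary instants, equals $Q+o_k$, then $Q$ has a model of order $L'$.

\emph{Step 2. Dithers with two bands.}
Let $k\ge2$, and let $B\ge1$ and $K\ge3k^2B$ be integers. Consider
\begin{equation}\label{bands}
\begin{aligned}
p&=\sum_{|\nu-K|\le B}a_\nu\sin\nu t,\\
w&=\sum_{|\nu-(k-1)K|\le2kB}w_\nu\cos\nu t,
\end{aligned}
\end{equation}
with $a_\nu,w_\nu\in V$. Put $p^+=\frac1{2\ii}\sum_\nu a_\nu e^{\ii\nu t}$, so that $p=p^++\overline{p^+}$. Let $Q_1,\dots,Q_h$ have degree $k$ and models $(\gamma_j,c_{jl})$ of orders $L_j$. Assume that, for some instants $t_j$,
\begin{align}
p^+(t_j+\tau)&=\gamma_j(\tau)+O(\tau^{L_j}),\label{condp}\\
w_\nu&=\re\sum_{j,l}(\ii\nu)^le^{\ii\nu t_j}c_{jl},\label{condw}
\end{align}
where~\eqref{condw} is required only for $|\nu-(k-1)K|\le kB$. We claim that, whatever the other $w_\nu$ are,
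\begin{equation}\label{claim}
A^{p+w}=Q_1+\dots+Q_h+o_k .
\end{equation}

Consider~\eqref{multi} with $j\le k$ factors, each equal to $p$ or $w$. By (b), we may assume that the number of factors $w$ is odd. Expand the factors into exponentials. Let $n_1$ be the number of positive frequencies minus the number of negative frequencies taken from $p$, and define $n_2$ similarly for $w$. Then $n_2$ is odd. The total frequency differs from $(n_1+(k-1)n_2)K$ by at most $2k^2B<K$. By (a), a nonzero term must have $n_1=-(k-1)n_2$, and therefore
$$
k\ge j\ge|n_1|+|n_2|=k|n_2|\ge k .
$$
So $j=k$, exactly one factor is $w$, and the other factors all come from $p^+$ or all come from $\overline{p^+}$. Consequently, $A^{p+w}=2\re D+o_k$, where $D$ is the part of $A^{p^++w}$ that has degree $k$ and is linear in $w$.

Put $R=R^{p^+}$. All frequencies of $p^+$ are positive, so $A^{p^+}=0$, $\dot R=Rp^+$ and $\langle R^{-1}\rangle=1$. The Fourier coefficients of $p^+$ are imaginary, and $\I$ divides by $\ii\nu$. Hence the Fourier coefficients of $R$ and $R^{-1}$ are real. For $c\in V$, the part of $\Ad_{R(t)}c$ of degree $k$ thus has the form
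$$
\sum_{|\nu-(k-1)K|\le(k-1)B}e^{\ii\nu t}\,\Phi_\nu c
$$
with real linear maps $\Phi_\nu$. By~\eqref{lin}, $2D=\sum_\nu\Phi_\nu w_\nu$. Using~\eqref{condw}, and then~\eqref{condp} and~\eqref{transfer}, we get
$$
2D=\re\sum_{j,l,\nu}(\ii\nu)^le^{\ii\nu t_j}\Phi_\nu c_{jl}=\sum_jQ_j .
$$
This proves~\eqref{claim}.

\emph{Step 3. Models for sums and brackets.}
All degrees in this step are at most $r$.

\textit{Sums.} Let $Q_1,\dots,Q_h$ have degree $k$ and models of orders $L_j$, and put $L=\sum_jL_j$. Choose an algebraic polynomial $\gamma$ of degree less than $L$ with $\gamma(j+\tau)=\gamma_j(\tau)+O(\tau^{L_j})$ for $j=1,\dots,h$. Its iterated integrals of length less than $k$ are polynomials of degree at most $(k-1)L$. By~\eqref{transfer} and (e), $\sum_jQ_j$ has a model of order $rL$.

\textit{Brackets.} Let $Q$ and $\tilde Q$ have degrees $k$ and $\tilde k$, and models $(\gamma,c_l)$ and $(\tilde\gamma,\tilde c_l)$ of orders $L$ and $\tilde L$. Put $B=L+\tilde L$. We first construct a real trigonometric polynomial $u$ of degree $N\le3r^3B$ such that
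\begin{equation}\label{both}
A^u=Q+o_k,\qquad u(\tfrac\pi2+\tau)=\tilde\gamma(\tau)+O(\tau^{B}).
\end{equation}
For $k\ge2$, use Step~2 with $K=3k^2B$, $h=1$ and $t_1=\pi/2$. Condition~\eqref{condp} can be met by (d). At least $2B$ consecutive coefficients $w_\nu$ remain free. Taking real parts in (d), we choose them to meet the second condition in~\eqref{both}. For $k=1$, take $u=Q+\sum_{\nu=1}^{2B}w_\nu\cos\nu t$ and use (d) in the same way.

Let $S(\tau)=S^u(\frac\pi2,\frac\pi2+\tau)$ and $Z(\tau)=\sum_l\frac{d^l}{d\tau^l}\Ad_{S(\tau)}\tilde c_l$. By~\eqref{transfer}, $Z(0)=\tilde Q+o_{\tilde k}$. The series $S(2\pi)$ is conjugate to $S^u(0,2\pi)$, so $S(2\pi)=1+2\pi Q+o_k$ by~\eqref{SA}. Periodicity gives $S(2\pi+\tau)=S(2\pi)S(\tau)$, and hence
$$
\begin{aligned}
Z(2\pi)-Z(0)&=\big[S(2\pi)-1,\,Z(0)\big]\,S(2\pi)^{-1}\\
&=2\pi[Q,\tilde Q]+o_{k+\tilde k}.
\end{aligned}
$$
The coefficients of $S(\tau)$ of degree less than $r$ lie in the span of $\tau^ae^{\ii\nu\tau}$ with $0\le a<r$ and $|\nu|\le(r-1)N$. This is the solution space of a real equation with constant coefficients of order at most $2r^2N$. By (e), $[Q,\tilde Q]$ has a model of order $6r^5(L+\tilde L)$.

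Induction on $k$ now shows that every Lie formula of degree $k$ and size $s$ has a model of order $(6r^6)^{k-1}s$.

\emph{Step 4. Brackets of different lengths.}
Fix a common $B$ and put $K_k=3r^{2k-2}B$. Suppose that, for each $k=2,\dots,r$, we have a $V_k$-valued dither $p_k+w_k$ of the form~\eqref{bands} with $K=K_k$ and $A^{p_k+w_k}=P_k+o_k$. We show that $u=\sum_k(p_k+w_k)$ excites $P$.

Consider a term~\eqref{multi} of weight at most one. It has at most $r$ factors, of which at most $k$ take values in $V_k$. For each $k$, define $n_{k1},n_{k2}$ as in Step~2 and put $\mu_k=n_{k1}+(k-1)n_{k2}$. Then $|\mu_k|<r^2$. The total frequency differs from $\sum_k\mu_kK_k$ by at most $2r^2B<K_2$. Since $K_{k+1}=r^2K_k$, it can vanish only if every $\mu_k$ is zero.

By (b), a nonzero term contains an odd number of factors $w_k$ for some $k$. As in Step~2, $\mu_k=0$ then requires at least $k$ factors from $V_k$. These factors already have weight one, so there are no others. Thus no mixed terms occur, and $A^u=P$ up to terms of weight greater than one. By~\eqref{SA}, $u$ excites $P$. Its bandwidth is at most $3r^{2r-1}B$.

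For statement~1), take $B=(6r^6)^{r-1}s$. Step~3, applied in $V_k$, provides a model of order $B$ for $P_k$. Fact (d) and Step~2 with the single instant $\pi/2$ then provide $p_k+w_k$.

\emph{Step 5. Amplitude estimates.}
For statement~2), we use one instant per bracket. We need two classical inequalities for a trigonometric polynomial $g$; see, e.g.,~\cite{DL93}. If $g$ has degree $N$, then $\|\dot g\|\le N\|g\|$ in $L^1$ and in $L^\infty$ (Bernstein). If $g$ has no frequencies of modulus less than $B$, then $\|\I g\|_\infty\le\frac\pi{2B}\|g\|_\infty$ (Bohr). By duality, the $L^\infty$ versions hold for any norm on $V$. We extend this norm to a complex norm on the complexification of $V$.

Adding zero terms, write $P_k=\sum_{j=1}^sQ_j$ with brackets $Q_j$. There are finitely many ways to bracket at most $r$ distinct letters. Fix a model for each of them by Step~3, and substitute the entries of $Q_j$ for the letters. This gives models $(\gamma_j,c_{jl})$ of a common order $L\le C_r$ with
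$$
\|\gamma_j^{(l)}(0)\|\le C_r,\qquad\|c_{jl}\|\le C_r\qquad(0\le l\le L).
$$
Put $M=2s$, $B=2LM$, $K=K_k$ and $t_j=(2j-1)\pi/M$. We use the rescaled models $(M\gamma_j(M\,\cdot),\,M^{-l}c_{jl})$, which also satisfy~\eqref{model}.

The normalized Fej\'er kernel
$$
F(t)=\Big(\frac{\sin(Mt/2)}{M\sin(t/2)}\Big)^2
$$
has degree $M-1$ and satisfies $0\le F\le F(0)=1$ and $\sum_{j=1}^MF(t-t_j)=1$. It vanishes at $2\pi l/M$ for $0<l<M$. Let $E_j(\tau)=\sum_{\nu=0}^{L-1}b_{j\nu}e^{\ii\nu\tau}$ agree with
$$
e^{-\ii K\tau/M}F(\tau/M)^{-L}\gamma_j(\tau)
$$
up to $O(\tau^L)$. We have $K/M\le C_r$, and all derivatives of $F(\tau/M)$ are bounded by one by Bernstein's inequality. The $b_{j\nu}$ solve a fixed Vandermonde system with bounded data, so $\|b_{j\nu}\|\le C_r$. Define
$$
\begin{aligned}
G_j(t)&=Me^{\ii K(t-t_j)}F(t-t_j)^LE_j\big(M(t-t_j)\big),\\
p^+(t)&=\sum_{j=1}^s\big(G_j(t)-\overline{G_j(-t)}\big).
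\end{aligned}
$$
The Fourier coefficients of $p^+$ are imaginary and supported in $[K-B,K+B]$, so $p_k=2\re p^+$ has the form~\eqref{bands}. At $t_j$ with $j\le s$, every summand except $G_j(t)$ vanishes to order at least $L$. Thus~\eqref{condp} holds. Since $-t_j=t_{M+1-j}$ modulo $2\pi$,
$$
\|p_k(t)\|\le C_rM\sum_{j=1}^MF(t-t_j)=C_rM .
$$

Next, let $W$ be the de la Vall\'ee Poussin kernel whose Fourier coefficients equal one for $|\nu|\le kB$ and decrease linearly to zero at $|\nu|=2kB$. It satisfies $\langle|W|\rangle\le3$. Put $H(t)=e^{\ii(k-1)Kt}W(t)$ and
$$
w_k(t)=\re\sum_{j=1}^s\sum_{l=0}^L\frac{H^{(l)}(t_j+t)+H^{(l)}(t_j-t)}{2M^l}\,c_{jl}.
$$
This is a cosine polynomial of the form~\eqref{bands} that satisfies~\eqref{condw} for the rescaled models. The degree of $H$ is at most $C_rM$, so $\langle|H^{(l)}|\rangle\le C_rM^l$ for $l\le L+1$. For every smooth periodic function $g$, comparison with its means over intervals of length $2\pi/M$ gives
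$$
\sum_{j=1}^M|g(t_j\pm t)|\le M\langle|g|\rangle+2\pi\langle|\dot g|\rangle .
$$
With $g=H^{(l)}$, this yields $\|w_k(t)\|\le C_rM$.

By Steps~2 and~4, $u=\sum_k(p_k+w_k)$ excites $P$. Its bandwidth and amplitude are at most $C_rs$. All its frequencies have modulus at least $B\ge M$, so Bohr's inequality gives $\|\I u(t)\|\le C_r$.
\end{proof}

\section*{Appendix B. Proof of Theorem~\ref{thm_low}}

\begin{proof}
\emph{Step 1. Bandwidth in statement 1).}
The dither takes values in a subspace $V'$ of dimension at most $2N$, so $P\in(V')^{\otimes r}$. Contract $P$ with the coordinate functional of $X_{jb}$ in every position $b\ne a$. The result is $X_{ja}$, which therefore belongs to $V'$. Hence $rs\le2N$.

\emph{Step 2. Amplitude in statement 1).}
Let $\Lambda=\int_0^{2\pi}|u|\,dt$ and $h=\lceil s/r\rceil$. Choose $0=\tau_0<\dots<\tau_h=2\pi$ so that $|u|$ has integral $\Lambda/h$ over each subinterval. Let $u^a\in\mathbb R^s$ consist of the inputs of $X_{1a},\dots,X_{sa}$, and let $\odot$ denote the componentwise product. Put $y_0=(1,\dots,1)^\top$ and
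$$
y_a(t)=\Pi_a\int_0^ty_{a-1}\odot u^a\,d\tau,\qquad a=1,\dots,r-1 .
$$
Here $\Pi_a$ is the orthogonal projection whose kernel is spanned by the values of this integral at $\tau_1,\dots,\tau_{h-1}$. Then $y_a$ vanishes at the left end of every subinterval, and induction gives $|y_a(t)|\le(\Lambda/h)^a$ for $a\ge1$. Therefore,
$$
\Theta:=\int_0^{2\pi}y_{r-1}^\top u^r\,dt\le h(\Lambda/h)^r .
$$
By~\eqref{excite}, the iterated integral of the word $X_{j_11}\cdots X_{j_rr}$ equals $2\pi$ if $j_1=\dots=j_r$, and is zero otherwise. Also, $0\le(\Pi_a)_{jj}\le1$ and $\sum_j(1-(\Pi_a)_{jj})\le h-1$. Expanding $\Theta$, we obtain
$$
\frac\Theta{2\pi}=\sum_{j=1}^s\prod_{a=1}^{r-1}(\Pi_a)_{jj}\ge s-(r-1)(h-1)\ge h .
$$
Thus $2\pi U\ge\Lambda\ge h\ge s/r$. This step did not use the bandwidth.

\emph{Step 3. Statement 2).}
Put $y=\I u$. By~\eqref{SA}, $P=\langle\I(yu)u\rangle$. The Dynkin--Specht--Wever theorem~\cite{Reu93} states that bracketing all words from the left multiplies a Lie polynomial of degree $k$ by $k$. Together with integration by parts, it gives
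\begin{equation}\label{rank3}
3P=\big\langle[\I[y,u],u]\big\rangle=-\big\langle[[y,u],y]\big\rangle .
\end{equation}
The last function is a trigonometric polynomial of degree at most $3N$. Its mean equals its average over $3N+1$ equally spaced instants, which is the required sum.

\emph{Step 4. Statement 3).}
Divide $[0,2\pi]$ into $2^b$ equal intervals, where $8N\le2^b<16N$. On each of them, replace $u$ by its Taylor polynomial of degree $\ell-1$ at the midpoint. By Bernstein's inequality, the resulting input $\tilde u$ satisfies $|\tilde u-u|\le U2^{-\ell}$. Hence the parts of degree $k\le r$ of $S^{\tilde u}(0,2\pi)$ and $S^u(0,2\pi)$ have norms at most $C_rU^k$ and differ by at most $C_rU^k2^{-\ell}$. The part of degree $r$ of the logarithm is a fixed combination of products of these parts, of total degree $r$. For $\tilde u$, it is therefore within $C_rU^r2^{-\ell}$ of $2\pi P$.

It remains to write this part as a short formula. Let $\sigma_k(j)$ be the largest size needed for the part of degree $k$ of $\log S^{\tilde u}$ over $2^j$ consecutive intervals. By Chen's theorem~\cite{Reu93}, the logarithm over one interval is a Lie series in the $\ell$ Taylor coefficients. Thus $\sigma_k(0)\le k\ell^k$, and clearly $\sigma_1(j)=1$.

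By the Campbell--Hausdorff formula, the part of degree $k$ of $\log(e^Ye^Z)$ is $Y_k+Z_k$ plus at most $C_r$ iterated brackets of homogeneous parts of lower degree. Hence
$$
\sigma_k(j)\le2\sigma_k(j-1)+C_r\max_{k'<k}\sigma_{k'}(j-1).
$$
Dividing by $2^j$ and using induction on $k$, we get $\sigma_k(j)\le C_r\ell^r2^j(j+1)^{k-1}$. Taking $k=r$ and $j=b$ completes the proof.
\end{proof}

\section*{Appendix C. Proof of Theorem~\ref{thm_rms}}

\begin{proof}
\emph{Step 1. The excited polynomial.}
Assign letters $X_{ij}$ of weight $1/2$ to $u_{ij}$, and letters $Y_{ij},Z_i$ of weight $1/3$ to $p_{ij},w_i$. The dithers~\eqref{d1} contribute $\sum_i\alpha_i[X_{i1},X_{i2}]$. A word of weight at most one that mixes the two kinds of letters has length two. Its coefficient vanishes by (a), since $\kappa_i>10n$.

Put $p=\sum p_{ij}Y_{ij}$ and $w=\sum w_iZ_i$. By (b), $A^p=0$ and the part of $A^{p+w}$ that is quadratic in $w$ vanishes. To compute the linear part, consider
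$$
\gamma_i(\tau)=\lambda(Y_{i1}\cos\lambda\tau+Y_{i2}\sin\lambda\tau).
$$
Up to degree two, $S^{\gamma_i}(0,\tau)$ equals $\frac{\lambda\tau}2[Y_{i1},Y_{i2}]$ plus a trigonometric polynomial of degree two in $\lambda\tau$. With $\partial=\lambda^{-1}d/d\tau$, the operator
$$
\mathcal D=\tfrac12\,\partial(\partial^2+1)(\partial^2+4)
$$
annihilates this trigonometric polynomial and maps $\lambda\tau/2$ to $1$. Hence $\mathcal D\Ad_{S^{\gamma_i}(0,\tau)}Z_i=[[Y_{i1},Y_{i2}],Z_i]+o_3$, which gives a model of order five.

Formula~\eqref{d3} says that $\langle gw_i\rangle=\beta_i(\mathcal Dg)(t_i)$ for every cosine polynomial $g$ of degree at most $10n$. The coefficients of $\Ad_{R^p}Z_i$ up to degree three are such polynomials. By~\eqref{d2}, \eqref{transfer} and~\eqref{lin}, the linear part is
$$
\sum_i\beta_i[[Y_{i1},Y_{i2}],Z_i]+o_3 .
$$
The only remaining words of weight at most one are $Z_iZ_jZ_k$. They contribute nothing to $P(f)$, because the corresponding vector fields point in the $v$-directions and do not depend on $v$.

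As observed in~\cite{GE26}, the brackets $[X_{i1},X_{i2}]$ and $[[Y_{i1},Y_{i2}],Z_i]$ evaluate to $-\nabla_iJ\,(v_i+\epsilon)^{-1/2}e_i$ and $(\nabla_iJ)^2e_{n+i}$. Thus the limit system in Lemma~\ref{lem_av} is~\eqref{rms}.

\emph{Step 2. Practical stability.}
Near $q^*$, the function $J$ strictly decreases along~\eqref{rms} unless $x=x^*$, and each $v_i$ is a stable linear filter of $(\nabla_iJ)^2$. Hence $q^*$ is stable. The invariance principle gives $x\to x^*$, and then $v\to0$. So there are $\delta>0$ and $\zeta\in\mathcal{KL}$ such that $|q(t)-q^*|\le\zeta(|q(0)-q^*|,t)$ whenever $|q(0)-q^*|\le\delta$.

Given $\rho>0$, choose $\rho'\in(0,\delta/2]$ with $\zeta(2\rho',0)+\rho'\le\rho$, and choose $T$ with $\zeta(\delta,T)\le\rho'$. For large $\omega$, the error in Lemma~\ref{lem_av} over time $T$ is at most $\rho'$ for all initial states within $\delta$ of $q^*$. For such states, induction gives $|\bar q(t_0+kT)-q^*|\le2\rho'$ for all $k\ge1$. Consequently,
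$$
|\bar q(t)-q^*|\le\zeta(|\bar q(t_0)-q^*|,t-t_0)+\rho
$$
for all $t_0$ and all $t\ge t_0$, which is the asserted stability.

\emph{Step 3. Lower bound.}
If $2N<n$, there is a vector $c\ne0$ with $\sum_ic_iw_i\equiv0$. Then $\sum_ic_i(\dot{\bar v}_i+\beta_i\bar v_i)=0$ for every $\omega$. The integral form of this identity passes to uniform limits. Convergence to~\eqref{rms} would therefore imply $\sum_ic_i\beta_i\nabla_iJ(x)^2\equiv0$, which is false for $J(x)=|x|^2$.
\end{proof}

\end{document}
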